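# Finite-Sample Valid and Efficient Inference for the Stepped Wedge Design under Symmetric or Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusters in a stepped wedge design (SWD) may follow different time trends and respond differently to the intervention. When both occur, existing confidence intervals rely on large-sample approximations or on known outcome bounds. We study a linear treatment contrast model with an arbitrary trend for every cluster and independent cluster errors whose law may depend on both the cluster and its sequence. Assuming that each error law is symmetric or centered log-concave, with no known bound on outcomes or moments, we construct an interval with at least nominal coverage for every number $N$ of clusters. With a fixed number of sequences, exponential tails and regular working models, its endpoints are within $N^{-1}$ of the semiparametric Wald endpoints, up to logarithmic factors. It therefore attains the efficiency bound asymptotically when the working models are correct. If the errors are also normal, the associated randomized test gives up only a polylogarithmic number of clusters. Two limits complete the theory. A test whose size is exactly constant has no power, even when errors are known to be normal. Under symmetric errors, a finite confidence bound exists if and only if an explicit design quantity is at most the error level. For an instantaneous effect and one cluster per sequence, an equal-tailed 95% interval can be bounded exactly when $N\ge7$.

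## 1. Introduction

In a stepped wedge trial, clusters begin under control and adopt the intervention at randomized times (Hussey and Hughes, 2007). Two kinds of heterogeneity complicate the analysis. First, secular trends can differ between clusters. Second, the intervention can change the variability of the outcome, for example through a random treatment effect (Hughes et al., 2015), and it can do so differently in different clusters.

Xia et al. (2025) proposed a semiparametric model that allows both. They derived its efficiency bound and an estimator that is asymptotically normal under misspecified working models, extending Hughes et al. (2020). Wang et al. (2024) and Lyu and Wang (2026) give related large-sample results. These results do not control coverage at a given number of clusters. In the simulations of Xia et al., nominal 95% permutation-variance intervals cover 87–91% of the time before a leave-one-out correction, and the corrected intervals have no finite-sample coverage guarantee.

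Each classical finite-sample method handles one kind of heterogeneity. Permutation tests allow arbitrary trends, but the error law must be unaffected by assignment (Ji et al., 2017; Wang and De Gruttola, 2017). Studentization removes that requirement only asymptotically (Wu and Ding, 2021). Sign-flip and $t$-statistic methods allow unequal error laws (Canay et al., 2017; Ibragimov and Müller, 2010), but they need contrasts that are correctly centered given the allocation. Heterogeneous trends destroy that centering.

A mean restriction alone permits no informative finite-sample inference (Bahadur and Savage, 1956). The usual remedy is a known bound on the outcomes. It yields valid and efficient intervals for a mean (Romano and Wolf, 2000; Austern and Mackey, 2022), and valid intervals for treatment effects (Sandoval et al., 2026; Freidling, 2026). Sudijono et al. (2026) treat binary outcomes. Such assumptions exclude the normal mixed models commonly used for SWDs.

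In this paper we show that a condition on the shape of the errors can replace the bound, at no first-order cost. Our model contains every normal linear mixed model with independent clusters and the specified treatment contrast, with arbitrary cluster-specific trends added. Tests of exactly constant size are powerless in this model (Theorem 1). Nevertheless, there is an explicit interval that is valid for every $N$ (Theorem 2). Under regularity conditions it agrees asymptotically with the interval of Xia et al. (Theorem 3), and its power is asymptotically optimal at normal laws and at a class of non-normal laws (Theorem 4). The efficiency statements concern large $N$, and this interval is uninformative in small trials. For those we determine exactly when a finite confidence bound exists under symmetric errors (Theorem 5).

The main new tool is an inequality for a truncated estimating function (Lemma 2). It bounds the bias from truncation by a known multiple of the probability that truncation occurs, whatever the trends and scales. The other ingredients are borrowed. Sequential one-step estimation follows Luedtke and van der Laan (2016). We combine the contributions through a betting process, as Waudby-Smith and Ramdas (2024) do for bounded means. The stakes come from the heat-equation hedge of Shafer and Vovk (2001) and are recalculated from the current capital and remaining horizon, as in Voráček and Orabona (2025). All proofs are in the Supplementary Material.

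## 2. Method

### 2.1 Treatment Contrast Model with Shape-Restricted Errors

Consider $N$ clusters, $T$ periods and $S\ge2$ sequences. Sequence $x$ receives $N\pi_x\ge1$ clusters, and the allocation $X=(X_1,\dots,X_N)$ is uniform among allocations with these counts. Let $Y_i\in\mathbb R^T$ contain the cluster-period means of cluster $i$. We assume
$$
Y_i=m_i+G(X_i)\delta+\varepsilon_i. \tag{1}
$$
The trends $m_i\in\mathbb R^T$ are unknown and unrestricted. Given $X$, the errors are independent and $\varepsilon_i$ has an unknown law $P_{i,X_i}$, which may depend on the entire sequence. With mean-zero errors, (1) is the linear contrast model of Xia et al. (2025), written for cluster-period means. Cluster sizes and baseline covariates are treated as fixed.

The $T\times d$ matrices $G(x)$ are known. We assume that
$$
G(x)h \text{ is the same for all } x \text{ only when } h=0. \tag{2}
$$
In the standard design, $T=S+1$ and sequence $x$ crosses over in period $x+1$. There, (2) holds for the instantaneous treatment (IT) model and for the exposure time indicator (ETI) model of Kenny et al. (2022). The estimand is $\theta=c^\top\delta$ for a given $c\ne0$.

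We distinguish three nested models:

- $\mathcal N$: every $P_{i,x}$ is a nondegenerate centered normal law.
- $\mathcal S$: every $P_{i,x}$ is symmetric, meaning that $\varepsilon$ and $-\varepsilon$ have the same law. No moments are required.
- $\mathcal P$: every $P_{i,x}$ is either symmetric or log-concave with mean zero. This allows skewed errors.

A guarantee that holds throughout one of these models also holds when the trends and error laws are random and independent of $X$. Thus any component of the outcome that is unaffected by assignment can be absorbed into $m_i$, even if it is skewed, heavy-tailed or dependent across clusters. The assumptions then apply to the remainder, conditionally on that component.

Throughout, $0<\alpha<1/2$ is a one-sided error level, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $z=\Phi^{-1}(1-\alpha)$, and $|\cdot|$ is the Euclidean norm.

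### 2.2 Nonexistence of Exact Tests

With ties broken at random, a permutation or sign-flip test has size exactly $\alpha$ throughout the null model for which it is designed. No useful test has this property under (1).

**Theorem 1.** *Suppose a possibly randomized test has rejection probability exactly $\alpha$ at every law in $\mathcal N$ with $\delta=\delta_0$. Then its rejection probability is $\alpha$ at every law in $\mathcal N$.*

A useful valid procedure must therefore be conservative somewhere. We confine the conservatism to laws that produce very large residuals with appreciable probability.

### 2.3 Inference

Fix a truncation radius $r>0$. Open the clusters one at a time, in a uniformly random order $I_1,\dots,I_N$ that is independent of the trial. Before step $n$, there are $k=N-n+1$ unopened clusters. The fraction $p_x$ of them on sequence $x$ is known from the design counts. Stop if $p_x<\pi_x/2$ for some $x$. Otherwise proceed as follows.

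**Step 1: fit working models.** Using the opened clusters and any baseline information, choose a preliminary value $\tilde\delta$ and a scale $\tilde\sigma>0$. For each unopened cluster, choose a trend $\tilde m_i$ and positive definite matrices $\tilde W_i(x)$. Any fitting method is allowed. Following Xia et al., put
$$
L_i(x)=G(x)-\Big\{\sum_u p_u\tilde W_i(u)\Big\}^{-1}\sum_u p_u\tilde W_i(u)G(u),
\qquad
J_i=\sum_x p_xL_i(x)^\top\tilde W_i(x)L_i(x). \tag{3}
$$
Each $J_i$ is invertible by (2). Let $\bar J$ be their average over unopened clusters, and set
$$
a_i=J_i\bar J^{-1}c,\qquad \rho=r\max_i|a_i|,\qquad \kappa=7/\min_xp_x,\qquad H=(\kappa+1)\rho .
$$

**Step 2: score the next cluster.** For $i=I_n$, compute
$$
V=J_i^{-1}L_i(X_i)^\top\tilde W_i(X_i)\{Y_i-\tilde m_i-G(X_i)\tilde\delta\}.
$$
For a candidate value $t$ of $\theta$, define
$$
D_n(t)=a_i^\top V\,1\{|V|\le r\}-\kappa\rho\,1\{|V|>r\}-[t-c^\top\tilde\delta]_\rho , \tag{4}
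$$
where $[\cdot]_\rho$ is projection onto $[-\rho,\rho]$. Note that $|D_n(t)|\le H$.

**Step 3: update.** Starting from $w_0=\alpha(1-1/N)$, set
$$
w_n(t)=w_{n-1}(t)+b_n\{w_{n-1}(t)\}D_n(t),
\qquad
b_n(w)=\min\left\{\frac{\varphi\{\Phi^{-1}(w)\}}{\tilde\sigma\sqrt k},\ \frac wH,\ \frac{1-w}H\right\}. \tag{5}
$$
After stopping, keep $w_n(t)$ constant.

Let $\Psi(t)$ be the average of $w_N(t)$ over all orders. The lower confidence bound is
$$
\theta_L=\sup\{t:\Psi(t)\ge1-1/N\},\qquad \sup\emptyset=-\infty .
$$
The upper bound $\theta_U$ is minus the lower bound for $-c^\top\delta$. Neither bound involves auxiliary randomness.

**Theorem 2.** *Consider any $N$, any law in $\mathcal P$, any $r$ and any rule for fitting the working models. The function $\Psi$ is nonincreasing with values in $[0,1]$, and $E\Psi(t)\le\alpha$ whenever $\theta\le t$. Moreover,*
$$
\Pr(\theta_L>\theta)\le\alpha,\qquad \Pr(\theta_U<\theta)\le\alpha .
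$$

Thus rejecting with probability $\Psi(t)$ is a level-$\alpha$ test of $\theta\le t$. The same proof applies if $\Psi$ averages over a finite random sample of orders.

Validity comes from the second term of (4), which counts every large residual against rejection. If the center of $V$ lies well inside the truncation ball under every sequence, the shape condition makes this penalty larger than the truncation bias. If the center lies far outside under some sequence, randomization selects that sequence often enough for the penalty to offset any gain under the others.

### 2.4 Semiparametric Efficiency

Now fix $S$, $T$, $G$ and $c$, let $N\to\infty$, and take $r=\log^2N$. Call an event *negligible* if its probability is $O(N^{-K})$ for every $K$. Write $A=\tilde O(a)$ if $|A|\le a(\log N)^C$ outside a negligible event, for some constant $C$ and uniformly in any indices.

Let $m_i^*$ and $W_i^*(x)$ be nonrandom limits of the working models, which need not be correct. Define $L_i^*$ and $J_i^*$ by (3), using $\pi$ and $W_i^*$, and put $J^*=N^{-1}\sum_iJ_i^*$. The estimator of Xia et al. with these working models is $\hat\theta=c^\top\hat\delta$, where
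$$
\sum_iL_i^*(X_i)^\top W_i^*(X_i)\{Y_i-m_i^*-G(X_i)\hat\delta\}=0 .
$$
Its cluster contributions and their average second moment are
$$
\xi_i=c^\top J^{*-1}L_i^*(X_i)^\top W_i^*(X_i)\{Y_i-m_i^*-G(X_i)\delta\},
\qquad \sigma^2=N^{-1}\sum_iE\xi_i^2 .
$$
Write $h_i(x)=E(\xi_i\mid X_i=x)$. We use the following conditions, for a fixed constant $B$. None is needed for coverage.

- **(C1)** Every $\pi_x\ge1/B$. Every error law has mean zero and satisfies $E\exp(|\varepsilon|/B)\le2$.
- **(C2)** For all data and at every step, $\tilde\sigma$, $\sigma$ and the eigenvalues of $\tilde W_i(x)$ and $W_i^*(x)$ lie in $[1/B,B]$. Also, $|\tilde\delta-\delta|$, $|\tilde m_i-m_i|$ and $|m_i^*-m_i|$ are at most $B$.
- **(C3)** At step $n$, the differences $\tilde\delta-\delta$, $\tilde\sigma-\sigma$, $\tilde m_i-m_i^*$ and $\tilde W_i(x)-W_i^*(x)$ are $\tilde O(n^{-1/2})$.
- **(C4)** For each $x$, $N^{-1}\sum_ih_i(x)=\tilde O(N^{-1/2})$.

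The opened clusters are a simple random sample, so Lipschitz functions of their sample moments, restricted to compact sets, converge at the rate in (C3). Condition (C4) holds if the working trends are correct. It also holds for incorrect trends if $W_i^*$ does not depend on $x$ and $\sum_iW_i^*(m_i-m_i^*)=0$, as when categorical period effects are fitted by generalized least squares.

**Theorem 3.** *Under (1), (2) and (C1)–(C4),*
$$
\theta_L=\hat\theta-\frac{z\sigma}{\sqrt N}+\tilde O(N^{-1}),
\qquad
\theta_U=\hat\theta+\frac{z\sigma}{\sqrt N}+\tilde O(N^{-1}).
$$
*If $m_i^*=m_i$ and $W_i^*(x)=\operatorname{Var}(\varepsilon_i\mid X_i=x)^{-1}$, then $\sigma^2/N=c^\top(\sum_iJ_i^*)^{-1}c$, the efficiency bound of Xia et al. (2025).*

The shape condition makes our model smaller than theirs, so it could in principle allow a better procedure. The next theorem rules this out in two settings. Fix $\mu>0$ and consider testing the null hypothesis that the estimand is at most $t_N=\theta-\mu\sigma/\sqrt N$, where $\theta$ is its true value.

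**Theorem 4.**

*(a) Assume (C1)–(C3), normal errors and correct limiting working models. For some constant $C$,*
$$
E\Psi(t_N)=\Phi(\mu-z)+O(N^{-1}\log^CN).
$$
*No test of level $\alpha$ over $\mathcal N$ has power above $\Phi(\mu-z)+O(N^{-1}\log^CN)$.*

*(b) Fix $\pi$. Suppose the trends are independent draws from a positive, continuously differentiable density $f$ with finite covariance $\Sigma$ and finite Fisher information for location. Suppose the errors are independent of the trends and are $N(0,\Omega_x)$ on sequence $x$, where $\Omega_x$ may be singular. Compute $\sigma^2=c^\top J^{*-1}c$ from $W^*(x)=(\Sigma+\Omega_x)^{-1}$. Then the power of any sequence of tests of level $\alpha$ over $\mathcal S$ has upper limit at most $\Phi(\mu-z)$.*

In (a), our test has at least the power that the efficiency bound assigns to a trial with $N-O(\log^CN)$ clusters. This allowance includes the cost of fitting the working models.

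In (b), no valid method can gain first-order power from the non-normality of $f$. When (C1)–(C3) hold with the centered trend counted as part of the error, Theorem 3 and the central limit theorem show that our procedure attains this bound too.

### 2.5 Handling Small Numbers of Clusters

Whether any valid interval can be bounded depends on
$$
q=\max_{h:\,c^\top h\ne0}\ \max_{s\in\{1,\dots,S\}^N}E\,2^{-M(h,s)},
\qquad
M(h,s)=\#\{i:G(X_i)h\ne G(s_i)h\}.
$$
The expectation is over the allocation, so $q$ is known before the trial.

For the IT model in the standard design, let $e_x=G(x)/|G(x)|$ and fix working trends $\tilde m_i$ in advance. Define
$$
\hat\delta_{i,x}=\frac{(e_{X_i}-e_x)^\top(Y_i-\tilde m_i)}{(e_{X_i}-e_x)^\top G(X_i)},\qquad x\ne X_i .
$$

**Theorem 5.** *Consider the symmetric model $\mathcal S$.*

*(a) An everywhere finite lower confidence bound for $\theta$ with error probability at most $\alpha$ exists if and only if $q\le\alpha$. If $q>\alpha$, every valid lower bound equals $-\infty$ with positive probability at every law in $\mathcal S$. The analogous statements hold for upper bounds.*

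*(b) In the IT model, the interval $[\min_{i,x}\hat\delta_{i,x},\ \max_{i,x}\hat\delta_{i,x}]$ has error probability at most $q$ on each side.*

The interval in (b) resembles the convex hull interval of Kuchibhotla et al. (2024). Here, however, each estimate can be arbitrarily biased given the allocation.

Three consequences follow for $\alpha=0.025$.

- **IT model, one cluster per sequence.** Here $q=2^{-N}\sum_{j=0}^N1/j!$. This is $0.042$ for $N=6$ and $0.021$ for $N=7$, so seven clusters are necessary and sufficient.
- **IT model, two sequences of six clusters.** Here $q\ge0.033$, so twelve clusters are not enough.
- **ETI model.** If the estimand involves exposure time $j\ge2$, at least six clusters must reach that exposure time. The average over all exposure times therefore needs six clusters in the first sequence, however large the trial.

The two constructions can be combined. If $q<\alpha$, intersect the interval from Theorem 5 with that of Section 2.3 at level $\alpha-q$. The result is bounded and valid over $\mathcal S$. Under (C1), $q$ is exponentially small in $N$, so the length in Theorem 3 remains an upper bound.

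## 3. Discussion

Arbitrary trends and treatment-dependent errors together rule out useful exact tests. They do not rule out finite-sample validity with asymptotically efficient length. A shape condition on the errors suffices, and it requires no knowledge of their scale.

The efficient construction needs many clusters. Each step multiplies $w_n$ by at most $1+2/(\kappa+1)$, so with four sequences and $\alpha=0.025$ its interval is the whole line for $N\le55$. Theorem 5 covers smaller trials but makes no claim about optimal length. The shortest valid interval at intermediate $N$ remains unknown, as does the need for the logarithmic factor in Theorem 4(a).

The treatment contrast must be correctly specified. Our efficiency results keep the number of sequences fixed, although the coverage results do not. Cluster-period proportions generally satisfy neither shape condition. For such bounded outcomes, one can choose $r$ so that truncation is impossible, and the proof of Theorem 2 then needs only mean-zero errors.

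## Supplementary Material

Write $E_n$ for expectation given the identities, sequences and outcomes of the clusters opened before step $n$. Under this conditioning, $I_n$ is uniform on the unopened clusters and its sequence has law $p$, independently of $I_n$. Given $I_n=i$ and $X_i=x$, its error has law $P_{i,x}$.

### S1. Proof of Theorem 1

The argument is a signed-measure version of that of Bahadur and Savage (1956). Describe cluster $i$ by the tuple $\nu_i=(\nu_{i,1},\dots,\nu_{i,S})$ of its outcome laws. The rejection probability of a test $\phi$ is
$$
\beta(\nu_1,\dots,\nu_N)=E_X\int\phi(X,y)\prod_i\nu_{i,X_i}(dy_i).
$$
This is a multilinear form on tuples of finite signed measures, continuous in total variation.

Let $\mathcal A$ be the closed affine hull of the null tuples $\{N(m+G(x)\delta_0,\Sigma_x)\}_x$. Let $\mathcal D$ be the closed linear span of their differences. Taking affine combinations and limits in one argument at a time gives $\beta=\alpha$ on $\mathcal A^N$. It suffices to show that every alternative tuple belongs to $\mathcal A$.

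Fix $m,\delta,x$ and $\Sigma_x$. Put $v=G(x)(\delta-\delta_0)$. Let $F(s)$ be the tuple with $N(m+G(x)\delta_0+sv,\Sigma_x)$ in position $x$ and zero elsewhere.

Because trends are unrestricted, this normal law occurs in position $x$ of some null tuple. Replacing its covariance by $\Sigma_x+\tau vv^\top$, for $\tau>0$, gives another null tuple. By the heat equation, the derivative at $\tau=0$ is $F''(s)/2$. Hence $F''(s)\in\mathcal D$ for all $s$, and integration gives $F(s)-F(0)-sF'(0)\in\mathcal D$. Consequently,
$$
F(1)-F(0)-\{F(K)-F(0)\}/K\in\mathcal D .
$$
The last term has norm at most $2/K$, so $F(1)-F(0)\in\mathcal D$. Summing over $x$ shows that the alternative tuple differs from a null tuple by an element of $\mathcal D$. ∎

### S2. Proof of Theorem 2

We use the following inequality (Lovász and Simonovits, 1993; Guédon, 1999). If $V$ has a log-concave law, then
$$
\Pr(|V|>sr)\le\Pr(|V|>r)^{(s+1)/2},\qquad r>0,\ s\ge1. \tag{6}
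$$

**Lemma 1.** *Let $V$ be symmetric about $v$, or log-concave with mean $v$. If $\omega=\Pr(|V|>r)<1/2$, then*
$$
\big|v-E[V1\{|V|\le r\}]\big|\le4r\omega,\qquad |v|\le5r/2 .
$$

*Proof.* A symmetric law is a mixture of uniform laws on pairs $\{v+u,v-u\}$. If $|v|>r$, convexity puts at least one point of every pair outside the ball, contradicting $\omega<1/2$. Thus $|v|\le r$.

A pair with zero, one or two points outside the ball has truncated mean within $0$, $3r/2$ or $r$ of $v$, respectively. In each case this is at most $3r$ times the fraction outside. Averaging gives the bound $3r\omega$.

In the log-concave case, we may assume $\omega>0$, and (6) gives
$$
E[|V|1\{|V|>r\}]\le r\omega+r\int_1^\infty\omega^{(s+1)/2}\,ds
=r\omega\Big\{1+\frac2{\log(1/\omega)}\Big\}\le4r\omega .
$$
In both cases, $|v|\le r(1-\omega)+4r\omega\le5r/2$. ∎

**Lemma 2.** *In $\mathcal P$, $E_nD_n(t)\le0$ for every $t\ge\theta$.*

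*Proof.* Put $\Delta=\delta-\tilde\delta$. Given $I_n=i$ and $X_i=x$, the vector $V$ is an affine image of $\varepsilon_i$. It is therefore symmetric or log-concave, with center
$$
v_{i,x}=J_i^{-1}L_i(x)^\top\tilde W_i(x)\{m_i-\tilde m_i+G(x)\Delta\}.
$$
Definition (3) gives $\sum_xp_xL_i(x)^\top\tilde W_i(x)=0$, and hence
$$
\sum_xp_xv_{i,x}=\Delta\quad\text{for every unopened }i. \tag{7}
$$

Let $A_i$ be the conditional mean of the first two terms of (4), given $I_n=i$. Always $A_i\le\rho$. Call $i$ *regular* if its truncation probability is below $1/2$ under every sequence.

For a regular cluster, Lemma 1, $\kappa\ge4$ and (7) give $A_i\le a_i^\top\Delta$ and $|\Delta|\le5r/2$. For any other cluster,
$$
A_i\le\rho-\kappa\rho\min_xp_x/2=-5\rho/2 .
$$

Suppose some cluster is regular. Then $a_i^\top\Delta\ge-5\rho/2$ for every $i$, so $A_i\le a_i^\top\Delta$ for every $i$. The $a_i$ average to $c$. The average of the $A_i$ is thus at most $\min(c^\top\Delta,\rho)\le[c^\top\Delta]_\rho$. If no cluster is regular, that average is at most $-\rho\le[c^\top\Delta]_\rho$.

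The conclusion follows because $c^\top\Delta\le t-c^\top\tilde\delta$. ∎

To prove the theorem, note that $b_n$ is concave, nonnegative and at most $\min(w,1-w)/H$. It is therefore $1/H$-Lipschitz. For $|D|\le H$, the map $(w,D)\mapsto w+b_n(w)D$ takes values in $[0,1]$ and is nondecreasing in both arguments. Since $D_n(t)$ is nonincreasing in $t$, so are $w_N(t)$ and $\Psi(t)$.

By Lemma 2, $w_n(t)$ is a supermartingale for $t\ge\theta$, so $E\Psi(t)\le w_0$. The event $\theta_L>\theta$ implies $\Psi(\theta)\ge1-1/N$, which has probability at most $\alpha$ by Markov's inequality. The upper bound is handled by replacing $c$ with $-c$. ∎

### S3. Proof of Theorem 3

Put $\lambda=\log N$, $k_n=N-n+1$ and $\eta_n=n^{-1/2}+k_n^{-1/2}$, so that $\sum_n\eta_n^2=O(\lambda)$. We use Hoeffding's (1963) inequalities for sampling without replacement and for bounded martingale differences. To apply them, truncate $|\varepsilon_i|$ at a small multiple of $\lambda^2$, and stop a sum when a stated bound on a predictable quantity first fails. By (C1), this affects only negligible events and changes conditional moments by $O(e^{-\lambda^2/C})$.

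**The Wald estimator.** The clusters on each sequence form a simple random sample. The average estimating function at $\delta$ has mean zero and is $\tilde O(N^{-1/2})$. Its derivative is $-J^*+\tilde O(N^{-1/2})$. With $\bar\xi=N^{-1}\sum_i\xi_i$, it follows that
$$
\bar\xi=\tilde O(N^{-1/2}),\qquad \hat\theta=\theta+\bar\xi+\tilde O(N^{-1}).
$$
Let $\zeta_0=\Phi^{-1}(w_0)=-z+O(N^{-1})$ and
$$
t^*=\theta+\bar\xi+\sigma\zeta_0/\sqrt N .
$$
This quantity does not depend on the order. We must show that $\theta_L=t^*+\tilde O(N^{-1})$.

Choose $C_0$ so that $|t^*-\theta|\le\lambda^{C_0}/\sqrt N$ outside a negligible event. Let $\mathcal T$ consist of the points of $\theta+N^{-1}\mathbb Z$ within $2\lambda^{C_0}/\sqrt N$ of $\theta$. There are polynomially many, so the bounds below hold simultaneously on $\mathcal T$.

**The increments.** Before stopping, the matrices in (3) and the inverses $J_i^{-1}$ are bounded Lipschitz functions of $p$ and $\tilde W_i$. Hence $\rho$ and $H$ are of order $\lambda^2$, and $|V|\le C(1+|\varepsilon_{I_n}|)$. For $|t-\theta|\le1$ and large $N$, the projection in (4) is inactive. By (7), (C1) and (C2), for every history before stopping,
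$$
E_nD_n(t)=\theta-t+O(e^{-\lambda^2/C}). \tag{8}
$$

Sampling without replacement gives $p_x-\pi_x=\tilde O(k_n^{-1/2})$. The same rate holds for the difference between the unopened average and the full average of any bounded nonrandom cluster quantity.

Let $\bar h_n(x)$ be the unopened average of $h_i(x)$. It is $\tilde O(k_n^{-1/2})$ by (C4). Since $\sum_x\pi_xh_i(x)=0$, for all $n\le N$ we have
$$
E_n\xi_{I_n}=\sum_x(p_x-\pi_x)\bar h_n(x)=\tilde O(k_n^{-1}),
\qquad
E_n\xi_{I_n}^2=\sigma^2+\tilde O(k_n^{-1/2}). \tag{9}
$$

For $t\in\mathcal T$, put $d_n=D_n(t)/\tilde\sigma$ and $y_n=(\xi_{I_n}+\theta-t)/\sigma$. The Lipschitz bounds, (C3), (8) and (9) give, before stopping,
$$
d_n-y_n=\tilde O(\eta_n),\qquad
E_n(d_n-y_n)=\tilde O(\eta_n^2),\qquad
E_nd_n^2=1+\tilde O(\eta_n).
$$
The martingale inequality now yields
$$
\sum_{l\le n}(d_l-y_l)=\tilde O(1),\qquad
\sum_{l>n}y_l=\tilde O(\sqrt{N-n}),\qquad
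\sum_{l\le n}\frac{u_l(d_l^2-1)}{\sqrt{k_l}}=\tilde O(1). \tag{10}
$$
The last bound holds for any given predictable sequence with $|u_l|\le1$, with constants that do not depend on that sequence. Also, $\sum_{l\le n}(1+|d_l|)^3/k_l=\tilde O(1)$.

Choose an integer $\Lambda=\lceil\lambda^{C_1}\rceil$ exceeding $\lambda$, $H$, $|d_l|$ and all the logarithmic factors above. Put $n_0=N-\Lambda^6$. Outside a negligible event, the procedure does not stop by step $n_0$, since $|p_x-\pi_x|\le\Lambda^{-2}$ until then.

**The recursion.** Put $\zeta_n=\Phi^{-1}\{w_n(t)\}$. Let $\tau$ be the first $n$ with $|\zeta_n|>8\Lambda$, or $n_0$ if that is earlier. The inequality $\varphi(\zeta)\le(1+|\zeta|)\Phi(-|\zeta|)$ shows that the first term gives the minimum in (5) for $n\le\tau$. Thus
$$
\Phi(\zeta_n)=\Phi(\zeta_{n-1})+\varphi(\zeta_{n-1})d_n/\sqrt{k_n}.
$$
When $(1+|\zeta|)|s|$ is small,
$$
\frac{\Phi(\zeta+s)-\Phi(\zeta)}{\varphi(\zeta)}
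=\int_0^se^{-\zeta u-u^2/2}\,du
=s-\frac{\zeta s^2}2+O\{(1+\zeta^2)|s|^3\}.
$$
Inverting this expansion and multiplying by $\sqrt{k_n-1}$ gives
$$
\sqrt{k_n-1}\,\zeta_n
=\sqrt{k_n}\,\zeta_{n-1}+d_n+\frac{\zeta_{n-1}(d_n^2-1)}{2\sqrt{k_n}}
+O\Big\{\frac{\Lambda^2(1+|d_n|)^3}{k_n}\Big\}.
$$
Sum this identity and apply (10) with $u_l=\zeta_{l-1}1\{l\le\tau\}/(8\Lambda)$. For $n\le\tau$,
$$
\sqrt{N-n}\,\zeta_n=\Gamma(t)-\sum_{l>n}y_l+O(\Lambda^3),
\qquad \Gamma(t)=N(t^*-t)/\sigma .
$$
Because $\sqrt{N-n}\ge\Lambda^3$, we obtain
$$
\big|\zeta_n-\Gamma(t)/\sqrt{N-n}\big|\le2\Lambda .
$$
If $4\Lambda^4\le|\Gamma(t)|\le5\Lambda^4$, this gives $|\zeta_\tau|\le7\Lambda$. Hence $\tau=n_0$, and $\zeta_{n_0}$ has the sign of $\Gamma(t)$ and magnitude at least $2\Lambda$. Therefore $w_{n_0}(t)$ is within $e^{-2\lambda^2}$ of one or zero, according to that sign.

**The final steps.** For $t\in\mathcal T$, (5) and (8) give
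$$
E_nw_n\le(1+N^{-1/3})w_{n-1},\qquad
E_n(1-w_n)\le(1+N^{-1/3})(1-w_{n-1}).
$$
Over the last $\Lambda^6$ steps, these conditional expectations grow by a factor of at most two. By Markov's inequality, the event that $w_{n_0}$ is within $e^{-2\lambda^2}$ of an endpoint of $[0,1]$ but $w_N$ is not within $e^{-\lambda^2}$ of it is negligible.

Outside a negligible event, $\mathcal T$ contains a point with $\Gamma(t)\in[4\Lambda^4,5\Lambda^4]$ and a point with $-\Gamma(t)$ in that range. Monotonicity in $t$ extends the conclusions beyond these two points. Average over orders, applying Markov's inequality to the conditional probability of an exceptional order. Outside a negligible set of trial data,
$$
\Psi(t)\ge1-N^{-2}\ \text{ for }t\le t^*-\Lambda^5/N,
\qquad
\Psi(t)\le N^{-2}\ \text{ for }t\ge t^*+\Lambda^5/N. \tag{11}
$$
This proves the expansion of $\theta_L$, and replacing $c$ with $-c$ gives that of $\theta_U$. With correct working models, $E\xi_i^2=c^\top J^{*-1}J_i^*J^{*-1}c$, which gives the stated value of $\sigma^2$. ∎

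### S4. Proof of Theorem 4

In both parts, put $h=\mu J^{*-1}c/\sigma$. Then $c^\top h=\mu\sigma$ and $h^\top J^*h=\mu^2$.

**Part (a).** Let $P$ be the true law. Obtain $P_0$ by subtracting $L_i^*(x)h/\sqrt N$ from the mean of cluster $i$ under sequence $x$. Since $L_i^*(x)-G(x)$ does not depend on $x$, the law $P_0$ belongs to $\mathcal N$ and has estimand $t_N$. The likelihood ratio is
$$
R=\frac{dP}{dP_0}=\exp(\mu_XZ-\mu_X^2/2),
\qquad
\mu_X^2=\frac1N\sum_ih^\top L_i^*(X_i)^\top W_i^*(X_i)L_i^*(X_i)h .
$$
Given $X$, the variable $Z$ is $N(0,1)$ under $P_0$ and $N(\mu_X,1)$ under $P$. If $\mu_X=0$, take $Z$ to be an auxiliary standard normal variable.

The quantity $\mu_X^2$ is bounded, has mean $\mu^2$ and equals $\mu^2+\tilde O(N^{-1/2})$. By Taylor expansion in $\mu_X^2$, the test $\phi_0=1\{Z>z\}$ has size $\alpha$ at $P_0$ and power $\Phi(\mu-z)+O(\lambda^C/N)$.

Put $R_0=\exp(\mu z-\mu^2/2)$. For any test $\phi$,
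$$
E_P(\phi-\phi_0)=R_0(E_{P_0}\phi-\alpha)+E_P[(1-R_0/R)(\phi-\phi_0)]. \tag{12}
$$
Negligible events contribute negligibly to the last term, because $E_PR^{-2}$ is bounded. A band $|Z-z|\le\lambda^C/\sqrt N$ contributes $O(\lambda^{C'}/N)$, because both its probability and the value of $|1-R_0/R|$ on it are $\tilde O(N^{-1/2})$.

Outside a sufficiently wide band of this form, $1-R_0/R$ has the sign of $Z-z$, so the integrand in (12) is nonpositive. This proves the upper bound for every valid test.

Now take $\phi=\Psi(t_N)$. Under $P$, outside a negligible event,
$$
Z=\mu_X+\frac{\mu}{\mu_X}\frac{\sqrt N\bar\xi}{\sigma}
=z+\frac{\sqrt N(t^*-t_N)}{\sigma}+\tilde O(N^{-1/2}).
$$
By (11), $|\phi-\phi_0|\le N^{-2}$ outside such a band. Conditions (C1) and (C2) on the errors and fitted quantities also hold under $P_0$, with a slightly larger $B$. Applying (8) under $P_0$ gives
$$
E_{P_0}\phi=w_0+O(Ne^{-\lambda^2/C})=\alpha+O(N^{-1}).
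$$
Substitution in (12) proves (a).

**Part (b).** Center $f$ at zero. Let $f_x=f*N(0,\Omega_x)$ be the density of $Y_i-G(x)\delta$ on sequence $x$. Its location score $\ell_x=-\nabla f_x/f_x$ is square integrable. Integration by parts shows that the projection of $\ell_x$ onto affine functions in $L^2(f_x)$ is $W^*(x)y$.

Let $\mathcal G$ be the linear span of the functions
$$
\tfrac12\chi(\cdot+u)+\tfrac12\chi(\cdot-u)-\chi, \tag{13}
$$
where $u\in\mathbb R^T$ and $\chi\ge0$ is continuous with compact support. We need two facts.

First, for any $g_1,\dots,g_S\in\mathcal G$ and small $s>0$, the densities $f+sg_x$ arise from one random trend plus symmetric errors. Write $g_x=g_x^+-g_x^-$, where both terms are sums of functions (13), and put $f_0=f-s\sum_xg_x^-$. This is a positive density for small $s$, and
$$
f+sg_x=f_0+s\Big(g_x^++\sum_{x'\ne x}g_{x'}^-\Big).
$$
Draw $m$ from $f_0$. Under sequence $x$, select each term $(\chi,u)$ in the parentheses with probability $s\chi(m)/f_0(m)$, and add $u$ or $-u$ with equal probability. With the remaining probability, add zero. These probabilities sum to at most one for small $s$, and the resulting density is $f+sg_x$. Adding an independent $N(0,\Omega_x)$ variable preserves symmetry of the error.

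Second, the bounded functions $\{g*N(0,\Omega_x)\}/f_x$, for $g\in\mathcal G$, are dense in the orthogonal complement of the affine functions in $L^2(f_x)$. They lie in that complement because (13) annihilates affine functions. Conversely, suppose $a$ is orthogonal to all of them. The locally integrable function $m\mapsto Ea(m+\varepsilon)$, with $\varepsilon\sim N(0,\Omega_x)$, then has zero second differences in the distributional sense. It is therefore affine almost everywhere. Completeness of the normal location family, applied on almost every translate of the range of $\Omega_x$, shows that $a$ equals the same affine function almost everywhere.

Now consider the path of residual densities
$$
y\longmapsto\{(f+sg_x)*N(0,\Omega_x)\}\{y+sL^*(x)h\}.
$$
By the first fact, it consists of mixtures of laws in $\mathcal S$ with effect $\delta-sh$. A valid test therefore has rejection probability at most $\alpha$ at $s=N^{-1/2}$.

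The path combines a location shift with a bounded multiplicative perturbation, so it is differentiable in quadratic mean. Its score is
$$
\{g_x*N(0,\Omega_x)\}/f_x-h^\top L^*(x)^\top\ell_x .
$$
By the second fact, this can be made arbitrarily close to $-h^\top L^*(x)^\top W^*(x)y$ in $L^2(f_x)$. The information $I$, averaged over $\pi$, can thus be made arbitrarily close to $\mu^2$.

For each fixed path, local asymptotic normality and the Neyman–Pearson lemma bound the upper limit of the power by $\Phi(\sqrt I-z)$ (van der Vaart, 1998, Chapters 7 and 15). Letting $I\to\mu^2$ proves (b). ∎

### S5. Proof of Theorem 5 and the Design Calculations

We repeatedly use the fact that a symmetric law gives probability at most $1/2$ to a convex set that omits its center.

**Necessity.** Choose $h$ and $s$ attaining $q$, with $c^\top h>0$, and take any $P\in\mathcal S$. For $K>0$, define another law by
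$$
\delta'=\delta-Kh,\qquad m_i'=m_i+KG(s_i)h .
$$
If $G(x)h=G(s_i)h$, retain the error law $P_{i,x}$. Otherwise use the error
$$
\pm\big[\varepsilon_i+K\{G(x)-G(s_i)\}h\big],
$$
with an independent fair sign. The new law belongs to $\mathcal S$. When all $M(h,s)$ relevant signs are positive, its data coincide with those under $P$. Every valid lower bound $\theta_L$ therefore satisfies
$$
E_P\big[2^{-M(h,s)}1\{\theta_L>\theta-Kc^\top h\}\big]\le\alpha .
$$
If $\theta_L>-\infty$ almost surely, letting $K\to\infty$ gives $q\le\alpha$.

**Sufficiency.** Call a set $\mathcal E$ of pairs of sequences *identifying* if $c^\top$ lies in the span of the rows of $G(x)-G(x')$, for $(x,x')\in\mathcal E$. There are finitely many such sets. Hence one constant $C_2>0$ satisfies
$$
|c^\top v|\le C_2\max_{(x,x')\in\mathcal E}|\{G(x)-G(x')\}v|
$$
for all of them and all $v$.

Take $\theta_L=-3C_2\max_i|Y_i|$. An error requires $\theta<0$ and $\max_i|Y_i|<K$, where $K=|\theta|/(3C_2)$. The set of pairs with $|\{G(x)-G(x')\}\delta|\le2K$ is not identifying, since otherwise $|\theta|\le2|\theta|/3$. So some $h$ has $c^\top h\ne0$ and $G(x)h=G(x')h$ for all these pairs.

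For each $i$, all sequences with $|m_i+G(x)\delta|<K$ have the same value of $G(x)h$. Let $s_i$ be one of them, or any sequence if there is none. If $G(X_i)h\ne G(s_i)h$, the center of $Y_i$ lies outside the open ball of radius $K$. Conditional independence bounds the error probability by $E2^{-M(h,s)}\le q$. Upper bounds are treated by replacing $c$ with $-c$.

**Part (b).** The cones
$$
\mathcal K_x=\{y:(e_x-e_{x'})^\top y>0\text{ for all }x'\ne x\}
$$
are convex and disjoint, and the denominators of $\hat\delta_{i,x}$ are positive. Thus $\min_{i,x}\hat\delta_{i,x}>\delta$ exactly when $m_i-\tilde m_i+\varepsilon_i\in\mathcal K_{X_i}$ for every $i$.

The center $m_i-\tilde m_i$ lies in at most one cone. Let $s_i$ be its index, or any index if there is none. Each cluster with $X_i\ne s_i$ meets the requirement with conditional probability at most $1/2$, so the error probability is at most $q$. The cones $-\mathcal K_x$ give the upper bound. ∎

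**Calculations.** In the IT model,
$$
E2^{-M(h,s)}=2^{-N}\sum_{A\subseteq\{1,\dots,N\}}\Pr(X_i=s_i\text{ for all }i\in A).
$$
With one cluster per sequence, each probability is at most $(N-|A|)!/N!$, with equality when the $s_i$ are distinct. This gives $q=2^{-N}\sum_{j\le N}1/j!$.

With two sequences of six clusters, a balanced $s$ gives
$$
q\ge2^{-12}\binom{12}{6}^{-1}\sum_{j=0}^6\binom6j^24^j=\frac{127905}{3784704}>0.033 .
$$

In the ETI model with $c_j\ne0$ and $j\ge2$, let $h$ be the $j$th unit vector and take every $s_i=S$. Then $M(h,s)$ is the number of clusters that reach exposure time $j$. If that number is at most five, $q\ge1/32>0.025$.

Finally, (2) gives $EM(h,s)\ge N\min_x\pi_x$ for every $h\ne0$ and $s$. Under (C1), Hoeffding's inequality applied within each sequence shows that $M(h,s)\ge N/(2B)$ except with exponentially small probability. Hence $q$ is exponentially small.
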